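\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Recurrence and occupation times for linear processes with innovations in the domain of attraction of a stable law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the partial sums of a linear process with real coefficients and centered i.i.d.\ innovations in $\R^d$, attracted to a full $\alpha$-stable law with $\alpha\in(1,2]$, and let $A_n=\E|S_n|$. We prove the Chung--Fuchs criterion
\[
\{S_n\}\ \text{is recurrent}\quad\Longleftrightarrow\quad\sum_{n=1}^\infty A_n^{-d}=\infty
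\]
whenever $A_n$ is increasing up to a constant factor, or $\limsup A_{2n}/A_n<2$. This covers all nonnegative coefficients and all regularly varying normalizers of positive index. For unrestricted coefficients we show that the criterion is false, even for Gaussian innovations in the plane. For non-lattice innovations and $A_n$ regularly varying with index $H>0$, we also find the limit laws of occupation times. They are local times if $Hd<1$ and the normalized partial sum process converges, and they are exponential if $Hd=1$, $d\ge2$, $\alpha=2$ and the walk is recurrent. No particular form of the coefficients is assumed.
\end{abstract}

\section{Introduction}

Let $d\geq1$ and consider the $\R^d$-valued linear process
\begin{align}\label{lp}
X_n=\sum_{i=1}^\infty a_i\varepsilon_{n-i},\qquad n\in\Z.
\end{align}
The following assumptions are always in force. The innovations $\varepsilon_j$ are i.i.d.\ with mean zero. They are attracted, with scalar norming, to an $\alpha$-stable law with $\alpha\in(1,2]$ which is full, that is, not carried by a hyperplane. Finite variance is allowed. Then $\Phi(s)=\E\min(s|\varepsilon_1|,s^2|\varepsilon_1|^2)$ is regularly varying at $0$ with index $\alpha$, and the characteristic function $\varphi$ of $\varepsilon_1$ satisfies
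\begin{align}\label{char}
1-\varphi(x)=\big(\Lambda(x/|x|)+o(1)\big)\Phi(|x|),\qquad x\to0,
\end{align}
where $e^{-\Lambda}$ is the characteristic function of a full strictly $\alpha$-stable law (see, e.g., \cite{MS}). The coefficients $a_i$ are real, not all zero, and $\sum_i\Phi(|a_i|)<\infty$. This is exactly what is needed for (\ref{lp}) to converge almost surely. Put
\[
S_n=\sum_{i=1}^nX_i,\qquad A_n=\E|S_n|,\qquad G_N=\sum_{n=1}^NA_n^{-d}.
\]
Any walk $S=\{S_n\}$ with stationary ergodic steps is either \emph{recurrent}, meaning $\liminf|S_n|=0$ a.s., or \emph{transient}, meaning $|S_n|\to\infty$ a.s.; see \cite{Be,S2}.

The size of $S_N$ is well understood. Astrauskas \cite{As} treated summable and power-law coefficients, and limit theorems for a single sum with general coefficients are given in \cite{PSXY}. Xu \cite{X} settled the boundary case $a_i=\ell(i)/i$ with $\ell$ slowly varying: the limit is a stable L\'evy process, and the normalizer of the innovations is multiplied by $\sum_{i\le N}a_i$. A tempered version appears in \cite{Y}. For $\alpha=2$, Xu's normalizer is $\sqrt N$ times a slowly varying factor, which in the plane is just the borderline between recurrence and transience. This leads us to ask whether the normalizer of a linear process decides if, and how often, its partial sums return.

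For independent steps, recurrence is equivalent to the expected number of returns being infinite \cite{CF}, and occupation times have Mittag-Leffler or exponential limits \cite{KR,DK}. The proofs use the Markov property. A walk with stationary ergodic steps is recurrent if $d=1$ and the mean is zero \cite{At}. By theorems of Conze \cite{Co} and Schmidt \cite{S1}, it is also recurrent if $d=2$ and the central limit theorem holds with normalizer $\sqrt N$. Those theorems do not apply when $A_N/\sqrt N\to\infty$; for the Lorentz gas with normalizer $\sqrt{N\ln N}$, recurrence was obtained from a local limit theorem for that model \cite{SV}. Convergence of occupation times to local times is known for real linear processes with summable or power-law coefficients \cite{Je,WP}, and the exponential law is known for fractional Brownian motion in the critical dimension \cite{Ko,KK}. These results use the explicit form of the kernel, through some version of Berman's local nondeterminism \cite{Ber}.

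Here we place conditions on the numbers $A_n$ and assume no form of the coefficients. By the triangle inequality,
\[
\delta_n:=1-\frac{A_{2n}}{2A_n}\in[0,1].
\]
Motion at constant velocity has $\delta_n=0$. We call $\{A_n\}$ \emph{almost increasing} if $\sup_{k\le n}A_k/A_n<\infty$. Our first main result is the following.

\begin{theorem}\label{thm1}
Let $X$ be the linear process (\ref{lp}).
\begin{enumerate}
\item[(i)] There is $R>0$ such that $\PP(|S_n|\le R)\asymp A_n^{-d}$ for $n\ge1$. If $\sum_nA_n^{-d}<\infty$, then $S$ is transient.
\item[(ii)] $S$ is recurrent if $\sum_nA_n^{-d}=\infty$ and
\begin{align}\label{nb}
\limsup_{N\to\infty}\frac1{G_N}\sum_{n=1}^N\delta_nA_n^{-d}>0.
\end{align}
\item[(iii)] Suppose that $\{A_n\}$ is almost increasing, or that $\limsup A_{2n}/A_n<2$. Then $S$ is recurrent if and only if $\sum_nA_n^{-d}=\infty$.
\end{enumerate}
\end{theorem}

Part (iii) applies to all nonnegative coefficients, for which $A_n$ is nondecreasing. It also applies whenever $A_n$ is regularly varying with positive index, which by Lamperti's theorem \cite{La} is the setting of functional limit theorems. By part (ii), the Chung--Fuchs criterion can fail only if $A_{2n}/A_n$ tends, on weighted average, to its largest possible value $2$. This failure does occur.

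\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(i)] For every process (\ref{lp}), transience implies $G_N=O(\ln N)$.
\item[(ii)] Let $d=2$ and let the innovations be standard Gaussian. There are coefficients for which $S$ is transient although $\sum_n\PP(|S_n|\le1)=\infty$. They can be chosen so that $A_n=n^{1/2+o(1)}$. Alternatively, given $\eta_N\to0$, they can be chosen so that $G_N\ge\eta_N\ln N$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

Part (i) is a standard counting argument, as in \cite{S1}. We include it because part (ii) shows that its order cannot be improved.

We turn to occupation times. The innovations are called \emph{non-lattice} if $|\varphi(x)|<1$ for all $x\neq0$. Write $W_n=\varepsilon_1+\dots+\varepsilon_n$ and $B_n=\E|W_n|$.

\begin{theorem}\label{thm3}
Suppose that the innovations are non-lattice and that $A_n$ is regularly varying with index $H\in(0,1)$. Let $f\ge0$ be continuous with compact support.
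\begin{enumerate}
\item[(i)] If $Hd<1$ and $\{A_N^{-1}S_{[Nt]}\}\overset{f.d.d.}{\longrightarrow}\{Z_t\}$, then
\[
\Big\{\frac{A_N^d}{N}\sum_{n=1}^{[Nt]}f(S_n):\ t\ge0\Big\}\overset{f.d.d.}{\longrightarrow}\Big\{L_t\int f(x)\,dx:\ t\ge0\Big\}.
\]
Here $L_t$ is the local time of $Z$ at $0$, which exists as the $L^2$ limit of
\[
L^M_t=(2\pi)^{-d}\int_0^t\int_{|u|\le M}e^{\iota\langle u,Z_s\rangle}\,du\,ds,\qquad M\to\infty.
\]
\item[(ii)] If $Hd=1$, $\alpha=2$ and $G_N\to\infty$, then
\[
\frac1{G_N}\sum_{n=1}^Nf(S_n)\overset{law}{\longrightarrow}\mathbf e\;p(0)\int f(x)\,dx,
\]
where $\mathbf e$ is a standard exponential variable and $p$ is the density of the Gaussian limit of $W_n/B_n$.
\end{enumerate}
\end{theorem}

For the coefficients of \cite{X} the results are explicit.

\begin{corollary}\label{cor}
Let $a_i=\ell(i)/i$ with $\ell$ positive and slowly varying, and put $\lambda_N=\sum_{i\le N}a_i$. Then $S$ is recurrent if $d=1$, and transient if $d>\alpha$. If $d=\alpha=2$, it is recurrent if and only if $\sum_N(B_N\lambda_N)^{-2}=\infty$. For non-lattice innovations, the normalized occupation times have a Mittag-Leffler limit of order $1-1/\alpha$ when $d=1$, and an exponential limit in the recurrent planar case.
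\end{corollary}

For example, let $d=\alpha=2$ and $\ell(i)=\ln^{-\gamma}(i+1)$. With finite variance, $S$ is recurrent exactly when $\gamma\ge1/2$. If $\E[|\varepsilon_1|^2;|\varepsilon_1|\le x]\sim\ln x$, it is recurrent exactly when $\gamma>1$.

\begin{remark}
The key to Theorem \ref{thm1} is Lemma \ref{geo}, which derives two-point local nondeterminism from stationarity and convexity alone. It makes the classical second moment method available. We have no such bound for many points, so Theorem \ref{thm3}(ii) is proved without estimating the higher moments of the occupation time. We do not treat $\alpha\le1$, matrix coefficients, or occupation times when $Hd=1$ and either $\alpha<2$ or $d=1$.
\end{remark}

Below, $c$ and $C$ are positive constants which may differ between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. We write $\iota=\sqrt{-1}$, $[x]$ for the integer part, and $f.d.d.$ for finite-dimensional distributions. Karamata's theorem and Potter's bounds are used as stated in \cite{BGT}.

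\section{Proof of Theorem \ref{thm1}}

For a real sequence $b=(b(j))_{j\in\Z}$ with $\sum_j\Phi(|b(j)|)<\infty$, put $b\cdot\varepsilon=\sum_jb(j)\varepsilon_j$ and $\|b\|=\E|b\cdot\varepsilon|$. This norm is invariant under the shift $Ub(j)=b(j-1)$. By Jensen's inequality and convexity, it does not increase when the entries are multiplied by numbers in $[0,1]$. In particular $\|b\|\ge\|b\|_\infty\E|\varepsilon_1|$, and $\inf_{n\ge1}A_n>0$.

For independent centered real variables $\xi_j$, the quantity $\E|\sum\xi_j|$ is comparable, with absolute constants, to the number $K$ solving $\sum_j\E\min(|\xi_j|/K,\xi_j^2/K^2)=1$; see \cite{JS}. Applying this to each coordinate gives
\begin{align}\label{orl}
\sum_j\Phi\big(|b(j)|/\|b\|\big)\asymp1,\qquad\text{hence}\qquad\sum_j\Phi(|b(j)|)\ge c(\|b\|-1).
\end{align}
Fix $\beta\in(1,\alpha)$. If $\|b\|\le1$ and $|u|\le1$, then (\ref{char}), (\ref{orl}) and Potter's bounds give $|1-\E e^{\iota\langle u,b\cdot\varepsilon\rangle}|\le C|u|^\beta$. Therefore
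\begin{align}\label{ui}
\{b\cdot\varepsilon:\ \|b\|\le1\}\quad\text{is uniformly integrable.}
\end{align}

For an interval $I=[m,n]$ with integer endpoints and length $|I|=n-m\ge1$, define $c_I$ by $c_I\cdot\varepsilon=X_{m+1}+\dots+X_n$, and write $c_n=c_{[0,n]}$. We call the sequences $\pm c_I$ \emph{increments}. An increment vanishes for large $j$, and its consecutive entries differ by at most $2a^*$, where $a^*=\max_i|a_i|$. If $\rho=\|c_n\|_\infty$, at least $\rho/(4a^*)$ entries of $c_n$ have modulus at least $\rho/2$. Thus $\rho\,\Phi(\rho/(2A_n))\le C$ by (\ref{orl}), and so
\begin{align}\label{inf}
\|c_n\|_\infty/A_n\to0\quad\text{as }A_n\to\infty.
\end{align}

\begin{lemma}\label{geo}
Let $1\le k<n$, and let $w$ be the one of $c_k$ and $c_k-c_n$ with the smaller norm, so that $\|w\|=\min(A_k,A_{n-k})$. Then
\[
\|t_1c_n+t_2w\|\ge\frac{\delta_n}5\big(|t_1|A_n+|t_2|\,\|w\|\big),\qquad t_1,t_2\in\R.
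\]
\end{lemma}

\begin{proof}
Assume $\delta_n>0$. Fix $t\in\R$ and put $e=c_k-tc_n$. Since $c_n+U^nc_k=c_{n+k}=c_k+U^kc_n$,
\[
U^kc_n=(1-t)c_n+tU^nc_n+(U^ne-e).
\]
Hence $h(t):=\|(1-t)c_n+tU^nc_n\|$ satisfies $|h(t)-A_n|\le2\|e\|$. The function $h$ is convex, with $h(0)=h(1)=A_n$ and $h(1/2)=(1-\delta_n)A_n$. It follows that
\[
|h(t)-A_n|\ge2\delta_nA_n\min(|t|,|1-t|),\qquad t\in\R.
\]
We also have $A_k\le\|e\|+|t|A_n$ and $A_{n-k}\le\|e\|+|1-t|A_n$. Together these give $\|w\|\le2\|e\|/\delta_n$. As $t$ is arbitrary, the distance from $w$ to the line $\R c_n$ is at least $\delta_n\|w\|/2$. With $D=\|t_1c_n+t_2w\|$ we get $|t_2|\,\|w\|\le2D/\delta_n$, and then $|t_1|A_n\le3D/\delta_n$.
\end{proof}

The next lemma turns such inequalities into Fourier bounds. Some care is needed because the entries of $c_n$ may be unbounded in $n$ and the innovations may be discrete. We use a subadditivity device familiar from \cite{Ha}.

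Let $b_1,\dots,b_k$ be increments and $D_1,\dots,D_k$ positive numbers such that
\begin{align}\label{ind}
\Big\|\sum_lt_lb_l\Big\|\ge\sum_l|t_l|D_l,\qquad t\in\R^k.
\end{align}
For $\theta\in(\R^d)^k$ put $v_j=\sum_lb_l(j)\theta_l$ and $|\theta|_*=\max_j|v_j|$. This is a norm, by (\ref{ind}). The joint characteristic function of the vectors $b_l\cdot\varepsilon$ is $\chi(\theta)=\prod_j\varphi(v_j)$.

\begin{lemma}\label{fou}
Let $r>0$ be such that $|\varphi(x)|<1$ for $0<|x|\le2r$. With constants depending only on $k$, $r$ and $\varphi$, the following hold.
\begin{enumerate}
\item[(a)] If $|\theta|_*\le2r$, then $|\chi(\theta)|\le C\exp(-c\sum_lD_l|\theta_l|)$.
\item[(b)] Let $K_s=\{\theta:2a^*\sum_l|\theta_l|\le s\}$. If $0<s\le r/8$ and $M\ge r$, then
\[
\int_{K_s\cap\{|\theta|_*\ge M\}}|\chi(\theta)|\,d\theta\le Ce^{-cM/s}\prod_lD_l^{-d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
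Let $\psi(x)=1-|\varphi(x)|^2=\E(1-\cos\langle x,\varepsilon_1-\varepsilon_2\rangle)$ and $\Psi(\theta)=\sum_j\psi(v_j)$. Then $|\chi|\le e^{-\Psi/2}$ and
\begin{align}\label{sub}
\psi(x-y)\le2\psi(x)+2\psi(y).
\end{align}
By (\ref{char}), $\psi(x)\ge c\Phi(|x|)$ for $|x|\le2r$. Applying (\ref{orl}) and (\ref{ind}) to each coordinate of $(v_j)$, we obtain
\begin{align}\label{inner}
\Psi(\theta)\ge c\sum_lD_l|\theta_l|-C\qquad\text{if }|\theta|_*\le2r.
\end{align}
This proves (a).

Now let $\theta\in K_s$ with $|\theta|_*\ge r$. The path $(v_j)$ has steps of length at most $s$, and it joins $0$ to a point of modulus $|\theta|_*$. For each integer $0\le i<[|\theta|_*/r]$, choose a point $z_i$ of the path whose modulus is within $s$ of $(i+\frac12)r$. The open balls of radius $3r/8$ about the $z_i$ are disjoint, and the path leaves each of them. So $|v_j-z_i|$ lies in each of the ranges $[0,r/8)$ and $[r/4,3r/8)$ for at least $r/(16s)$ indices $j$. If $j$ belongs to the first group and $j'$ to the second, then $r/8\le|v_j-v_{j'}|\le r/2$, and (\ref{sub}) gives $\psi(v_j)+\psi(v_{j'})\ge c$. Summing over disjoint pairs and over $i$,
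\begin{align}\label{outer}
\Psi(\theta)\ge c|\theta|_*/s.
\end{align}

Let $Q$ be any closed $|\cdot|_*$-ball of radius $r$, and let $\theta_0$ minimize $\Psi$ on $Q$. By (\ref{sub}), $\Psi(\theta-\theta_0)\le4\Psi(\theta)$ on $Q$. So (\ref{inner}) yields $\int_Qe^{-\Psi/4}\,d\theta\le C\prod_lD_l^{-d}$. The set $\{|\theta|_*\le(m+1)r\}$ is covered by $(2m+3)^{kd}$ such balls. Using (\ref{outer}) on the other factor $e^{-\Psi/4}$, we bound the integral in (b) by
\[
C\sum_{m\ge[M/r]}(2m+3)^{kd}e^{-cmr/s}\prod_lD_l^{-d}.
\]
Since $r/s\ge8$, this proves (b).
\end{proof}

By (\ref{char}), every small $r$ is admissible in Lemma \ref{fou}. Fix one. Esseen's inequality \cite{Es} bounds the probability of any ball of given radius by a constant times the integral of $|\chi|$ over a fixed neighborhood of $0$. Thus (\ref{ind}) implies
\begin{align}\label{conc}
\sup_{x_1,\dots,x_k}\PP\big(|b_l\cdot\varepsilon-x_l|\le R\text{ for all }l\big)\le C_R\prod_lD_l^{-d}.
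\end{align}

\medskip\noindent{\bf Proof of (i)}: The upper bound is (\ref{conc}) with $k=1$, and transience follows from the Borel--Cantelli lemma.

For the lower bound, consider any sequence of indices along which $A_n\to\infty$. By (\ref{char}), (\ref{orl}) and (\ref{inf}),
\[
\E e^{\iota\langle u,S_n\rangle/A_n}=\exp\big(-p_n\Lambda(u)-q_n\Lambda(-u)+o(1)\big).
\]
Here $p_n$ and $q_n$ are the sums of $\Phi(|c_n(j)|/A_n)$ over the positive and the negative entries, so $p_n+q_n\asymp1$. A full strictly stable law of index $\alpha>1$ has positive density at $0$ \cite{T}. By compactness,
\[
\int\exp\big(-p_n\Lambda(u)-q_n\Lambda(-u)\big)\,du\ge\gamma_0>0.
\]
Take the Fej\'er kernel $F_\tau(x)=\int e^{\iota\langle\theta,x\rangle}\prod_{i=1}^d(1-|\theta^{(i)}|/\tau)_+\,d\theta\ge0$. In the Fourier integral for $\E F_\tau(S_n)$, use Lemma \ref{fou}(b) on $\{|\theta|_*\ge r\}$. On the complement, substitute $\theta=u/A_n$ and use (\ref{inf}), Lemma \ref{fou}(a) and dominated convergence. This gives
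\[
\liminf A_n^d\,\E F_\tau(S_n)\ge\gamma_0-Ce^{-c/\tau}.
\]
Fix $\tau$ so that the right side exceeds $\gamma_0/2$. The suprema of $F_\tau$ over the unit lattice cubes are summable. So by (\ref{conc}) there is $R$ such that $\E[F_\tau(S_n);|S_n|>R]\le\gamma_0A_n^{-d}/4$ for all $n$. Hence $\PP(|S_n|\le R)\ge cA_n^{-d}$ whenever $A_n$ is large enough. For the remaining $n$, enlarge $R$ and use Markov's inequality.

\medskip\noindent{\bf Proof of (ii)}: By (\ref{nb}), there is $\delta>0$ such that $\mathcal E=\{n:\delta_n\ge\delta\}$ satisfies
\[
G_N^{\mathcal E}:=\sum_{n\le N,\ n\in\mathcal E}A_n^{-d}\ge\delta G_N
\]
for infinitely many $N$. For $n\in\mathcal E$ and $1\le k<n$, Lemma \ref{geo} and (\ref{conc}) give
\[
\PP(|S_k|\le R,\ |S_n|\le R)\le CA_n^{-d}\big(A_k^{-d}+A_{n-k}^{-d}\big).
\]
Let $V_N$ count the $n\in\mathcal E\cap[1,N]$ with $|S_n|\le R$. Then $\E V_N\ge cG_N^{\mathcal E}$ and $\E V_N^2\le CG_N^{\mathcal E}G_N$. By the Paley--Zygmund inequality, $\PP(V_N\ge cG_N)\ge c$ for infinitely many $N$. Thus $S$ visits a bounded set infinitely often with positive probability. It is not transient, so it is recurrent.

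\medskip\noindent{\bf Proof of (iii)}: By (i), we may assume $G_N\to\infty$. If $\limsup A_{2n}/A_n<2$, then (\ref{nb}) is immediate. If $d=1$, recurrence follows from \cite{At}. It remains to treat the case where $d\ge2$ and $A_k\le C_0A_n$ for $k\le n$.

Let $\mathcal E=\{n:A_{2n}\le\frac32A_n\}$. Since $2(2/3)^d<1$, we can choose $J$ with $C_0^d2^J(2/3)^{Jd}\le1/2$. Consider the sum of $A_m^{-d}$ over the block $2^Jn\le m<2^J(n+1)$. If none of $n,2n,\dots,2^{J-1}n$ lies in $\mathcal E$, then $A_m\ge(3/2)^JA_n/C_0$ on the block, and the sum is at most $A_n^{-d}/2$. If $2^in\in\mathcal E$ for some $i<J$, the sum is at most $C_0^d2^JA_{2^in}^{-d}$. Each element of $\mathcal E$ is used at most $J$ times. Adding the blocks with $2^Jn\le N$,
\[
G_N\le G_{2^J}+\tfrac12G_N+JC_0^d2^JG_N^{\mathcal E}.
\]
Since $\delta_n\ge1/4$ on $\mathcal E$, condition (\ref{nb}) holds and (ii) applies. \qed

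\section{Proof of Theorem \ref{thm2}}

\noindent{\bf Proof of (i)}: Call $n$ good if $|S_m-S_n|\le1$ for at most $K$ indices $m\ge n$. By transience and stationarity, we can fix $K$ so that each $n$ is good with probability at least $3/4$. A set of diameter $1$ is visited at no more than $K$ good times, as one sees by looking at the first of them. So, for $x\ge1$, at most $Cx^d$ good times have $|S_n|\le4x$. If $A_n\le x$, then $n$ is such a time with probability at least $1/2$. Hence $\#\{n:A_n\le x\}\le Cx^d$. Arranging $A_1,\dots,A_N$ in increasing order gives $G_N\le C\sum_{m\le N}1/m$.

\medskip\noindent{\bf Proof of (ii)}: Over long ranges of scales, our walk will sample a smooth random map of the plane. The expected number of returns then grows, but it comes from the rare event that the derivative of the map is nearly singular. The idea is borrowed from geometric measure theory, where a smooth surface has projections of positive area although its critical Riesz energy is infinite \cite{Ma}.

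\smallskip\noindent\emph{Construction.} Let $\xi$ and $\tilde\xi$ be independent centered stationary Gaussian processes in $\R^2$, with independent coordinates of covariance $e^{-t^2/2}$. The field
\[
F(x_1,x_2)=\xi(x_2)\cos2\pi x_1+\tilde\xi(x_2)\sin2\pi x_1
\]
is smooth, stationary and $1$-periodic in $x_1$. Each coordinate has covariance $\cos(2\pi x_1)e^{-x_2^2/2}$. The columns of $DF(0)$ are independent nondegenerate Gaussian vectors.

Take $R_1=1$ and any numbers $R_k\ge4^kR_{k-1}$. Put $\nu_k=k^2/R_k$, so that $\nu_k\le\nu_{k-1}/4$. With independent copies $F_k$ of $F$, define
\begin{align}\label{ex}
S_n=\sum_{k\ge2}R_k\Big[F_k\Big(\frac{n\nu_{k-1}}{R_k},\frac{n\nu_k}{R_k}\Big)-F_k(0)\Big].
\end{align}
For $n\ge1$, the $k$th term is an isotropic Gaussian vector with standard deviation comparable to $\min(R_k,s_k(n))$, where
\[
s_k(n)=\operatorname{dist}(n\nu_{k-1},R_k\Z)+n\nu_k\le2n\nu_{k-1}.
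\]
So the series converges, and $A_n\asymp\sigma_n:=\big(\sum_k\min(R_k,s_k(n))^2\big)^{1/2}\to\infty$. In particular $\PP(|S_n|\le1)\asymp\sigma_n^{-2}$.

The steps of (\ref{ex}) are stationary and Gaussian, with two i.i.d.\ coordinates. The $k$th term contributes the spectral density $|1-e^{\iota\omega}|^2\phi_k(\omega)$, where $\phi_k$ is a periodized sum of two Gaussian functions. Hence the steps have a spectral density bounded below by $c|1-e^{\iota\omega}|^2$, and its logarithm is integrable. By the Szeg\H{o}--Kolmogorov theorem, they have the law of a process (\ref{lp}) with real coefficients and standard Gaussian innovations.

\smallskip\noindent\emph{Divergence.} The geometric behavior of $R_k$ and $\nu_k$, and the definition of $\sigma_n$, give
\begin{align}\label{comp}
\sigma_n\le C\big(R_{k-1}+s_k(n)\big),\qquad\text{and}\qquad s_k(n)\le\sigma_n\ \text{ if }\sigma_n<R_k.
\end{align}
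For large $k$ and $R_{k-1}\le r\le R_k$ we claim that
\begin{align}\label{count}
\#\{n\ge1:s_k(n)\le r\}\asymp k^{-2}r^2.
\end{align}
Indeed, as $n$ runs up to a constant multiple of $r/\nu_k$, the number of points of $R_k\Z$ passed by $n\nu_{k-1}$, including $0$, is comparable to $1+r\nu_{k-1}/k^2\asymp r\nu_{k-1}/k^2$. Each of them accounts for a number of indices comparable to $r/\nu_{k-1}$.

From (\ref{comp}) and (\ref{count}),
\[
\sum_n\sigma_n^{-2}=2\int_0^\infty\#\{n:\sigma_n\le r\}\frac{dr}{r^3}\ge c\sum_{k\ \rm large}k^{-2}\ln\frac{R_k}{R_{k-1}}=\infty.
\]
Put $T_k=R_k/\nu_k=k^{-2}R_k^2$. The indices counted in (\ref{count}) are at most $T_k$, so the same computation gives $G_{[T_k]}\ge ck^{-2}\ln(R_k/R_{k-1})$. If we choose $R_k\ge R_{k-1}^2$ so large that $\eta_{[T_k]}\le k^{-3}$, then $G_N\ge\eta_N\ln N$ for $N=[T_k]$ and large $k$.

On the other hand, $R_{k-1}\le\sigma_n\le CR_k$ for $T_{k-1}\le n\le T_k$ and $k\geq3$. So the choice $R_k=4^{k^2-1}$ gives $A_n=n^{1/2+o(1)}$.

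\smallskip\noindent\emph{Transience.} Let $k$ be large and let $\mathcal N_k=\{n:R_{k-1}\le\sigma_n<R_k\}$, a finite set. By (\ref{comp}) and (\ref{count}),
\begin{align}\label{dy}
\sum_{n\in\mathcal N_k,\ r\le\sigma_n<2r}\sigma_n^{-2}\le Ck^{-2}\qquad\text{for every }r>0.
\end{align}
Let $\mathcal F_k=\{n:k^5R_{k-1}<\sigma_n<k^{-5}R_k\}$. The set $\mathcal N_k\setminus\mathcal F_k$ meets $O(\ln k)$ dyadic ranges, so
\begin{align}\label{nonflat}
\sum_{n\in\mathcal N_k\setminus\mathcal F_k}\PP(|S_n|\le1)\le Ck^{-2}\ln k.
\end{align}

For $n\in\mathcal F_k$, let $x_1\in[-\frac12,\frac12]$ be congruent to $n\nu_{k-1}/R_k$ modulo $1$, and let $x_2=n\nu_k/R_k$. By (\ref{comp}), $R_k|x|\asymp s_k(n)\asymp\sigma_n$ and $|x|\le k^{-5}$. Write $S_n=S_n'+R_k\Theta_k(x)$, where $S_n'$ consists of the terms of (\ref{ex}) with index below $k$, and
\[
\Theta_k(x)=F_k(x)-F_k(0)+\sum_{l>k}\frac{R_l}{R_k}\Big[F_l\Big(\frac{x_2R_k}{\nu_kR_l}(\nu_{l-1},\nu_l)\Big)-F_l(0)\Big].
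\]
On the unit disc, the first and second derivatives of the $l$th summand have expected supremum at most $C\nu_{l-1}/\nu_k$. Hence $\E\sup_{|x|\le1}|D^2\Theta_k|\le C$.

The matrix $D\Theta_k(0)$ is $DF_k(0)$ plus an independent matrix. So each of its columns is within distance $y$ of the span of the other with probability at most $Cy$. Its least singular value is at least $2^{-1/2}$ times the smaller of these two distances. It follows that the event
\[
\Omega_k=\Big\{|D\Theta_k(0)z|\ge k^{-2}|z|\text{ for all }z,\quad\sup_{|x|\le1}|D^2\Theta_k|\le k^2\Big\}
\]
satisfies $\PP(\Omega_k^c)\le Ck^{-2}$.

On $\Omega_k$, Taylor's formula gives $|\Theta_k(x)|\ge k^{-2}|x|/2$ for $|x|\le k^{-5}$. Thus, for $n\in\mathcal F_k$, the inequality $|S_n|\le1$ forces $|S_n'|\ge ck^{-2}\sigma_n$. Now $\E|S_n'|\le CR_{k-1}$, while $R_k\Theta_k(x)$ is independent of $S'_n$ and has density at most $C\sigma_n^{-2}$. Markov's inequality and (\ref{dy}) yield
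\begin{align}\label{flat}
\sum_{n\in\mathcal F_k}\PP(|S_n|\le1,\ \Omega_k)\le C\sum_{n\in\mathcal F_k}\sigma_n^{-2}\,\frac{k^2R_{k-1}}{\sigma_n}\le Ck^{-5}.
\end{align}
The bounds (\ref{nonflat}) and (\ref{flat}), and the probabilities $\PP(\Omega_k^c)$, are summable in $k$. Hence almost surely $|S_n|\le1$ for only finitely many $n$, and $S$ is transient. \qed

\section{Proof of Theorem \ref{thm3}}

By (\ref{conc}), for any measurable $g$,
\[
\E\sum_{n\le N}|g(S_n)|\le CG_N\sum_{z\in\Z^d}\sup_{z+[0,1]^d}|g|.
\]
The convolutions of $f$ with normalized Fej\'er kernels converge to $f$ in the norm on the right. In case (i) we have $G_N\asymp NA_N^{-d}$. So in both cases it suffices to treat integrable $f\ge0$ of the form
\[
f(x)=\int\hat f(\theta)e^{\iota\langle\theta,x\rangle}\,d\theta,
\]
with $\hat f$ continuous and compactly supported. Note that $\hat f(0)=(2\pi)^{-d}\int f$.

For non-lattice innovations, every $r$ is admissible in Lemma \ref{fou}. Given $k$ and a compact set $K\subset(\R^d)^k$, there is therefore a bounded nonincreasing function $\eta$, tending to $0$ at infinity, such that (\ref{ind}) implies
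\begin{align}\label{tail}
\int_{K\cap\{\sum_lD_l|\theta_l|\ge M\}}|\chi(\theta)|\,d\theta\le\eta(M)\prod_lD_l^{-d},\qquad M\ge0.
\end{align}
To see this, choose $s$ with $K\subset K_s$. Part (b) of the lemma, with $r=8s$, makes the contribution of $\{|\theta|_*\ge M'\}$ uniformly small for large $M'$. Part (a), with $r=M'$, handles the rest.

\medskip\noindent{\bf Proof of (i)}: Fix $t>0$. Insert the Fourier integral for $f$ into $N^{-1}A_N^d\sum_{n\le Nt}f(S_n)$, and split it into the parts $\mathrm I_{N,M}$ from $|\theta|\le M/A_N$ and $\mathrm{II}_{N,M}$ from $|\theta|>M/A_N$. For fixed $M$,
\[
\mathrm I_{N,M}=\hat f(0)\int_0^t\int_{|u|\le M}e^{\iota\langle u,S_{[Ns]}\rangle/A_N}\,du\,ds+o(1).
\]
The inner integral is a bounded Lipschitz function of $S_{[Ns]}/A_N$. Moreover $\max_{h\le\tau N}A_h/A_N\to\tau^H$, and $\E|Z_s-Z_{s'}|\le|s-s'|^H$ by Fatou's lemma. Take a measurable version of $Z$ and approximate by Riemann sums. Then $\mathrm I_{N,M}$ converges in law to $L_t^M\int f$, jointly for finitely many $t$ and $M$.

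Next expand $\E|\mathrm{II}_{N,M}|^2$ as a sum over pairs $k\le n\le Nt$. Since $\delta_n\to1-2^{H-1}>0$, we have $\delta_n\ge c$ for $n\ge n_0$. The pairs with $n<n_0$ or $k=n$ contribute $O(A_N^d/N)=o(1)$. For any other pair, use the increments $c_n$ and $w$ of Lemma \ref{geo}. Whichever $w$ is, its Fourier variable is the one originally attached to $S_k$, so it has modulus greater than $M/A_N$. By (\ref{tail}),
\[
\E|\mathrm{II}_{N,M}|^2\le C\frac{A_N^{2d}}{N^2}\,G_{[Nt]}\sum_{h\le Nt}A_h^{-d}\,\eta\big(cMA_h/A_N\big)+o(1).
\]
Split the last sum at $h=\tau N$. By Karamata's theorem, the upper limit as $N\to\infty$ is at most $C(\tau^{1-Hd}+\eta(cM\tau^H))$. Therefore
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\E|\mathrm{II}_{N,M}|^2=0.
\]
Fatou's lemma, applied to $\mathrm I_{N,M}-\mathrm I_{N,M'}$ for one nonzero $f$, shows that $L_t^M$ is Cauchy in $L^2$. Letting $N\to\infty$ and then $M\to\infty$ proves (i).

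\medskip\noindent{\bf Proof of (ii)}: Normalize $f$ so that $p(0)\int f=1$. Let $\Sigma$ be the covariance matrix of $p$. By (\ref{ui}), $\int|x|p(x)\,dx=1$. Put
\[
u_I=c_I/A_{|I|},\qquad\rho(I,J)=\tfrac14\big(\|u_I+u_J\|^2-\|u_I-u_J\|^2\big).
\]

\smallskip\noindent\emph{Step 1: correlations of long increments.} Let $I_1,\dots,I_k$ be varying intervals whose lengths tend to infinity. We claim that every subsequence has a further one along which $(u_{I_l}\cdot\varepsilon)_l$ converges to a centered Gaussian vector with covariance of the form $\Gamma\otimes\Sigma$, and
\begin{align}\label{gram}
\Big\|\sum_lt_lu_{I_l}\Big\|^2\to t^{\top}\Gamma t\qquad\text{locally uniformly in }t.
\end{align}
In particular $\rho(I_l,I_{l'})\to\Gamma_{ll'}$.

Indeed, let $m_j=\max_l|u_{I_l}(j)|$ and $v_j=\sum_lu_{I_l}(j)\theta_l$, with $\theta$ fixed. Then $\max_jm_j\to0$ by (\ref{inf}), and $\sum_j\Phi(m_j)\le C$. As $\alpha=2$, the function $\Lambda$ is a multiple of the quadratic form of $\Sigma$, and $\Phi(ys)/\Phi(s)\to y^2$ as $s\to0$, uniformly for bounded $y$. So
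\[
\sum_j\ln\varphi(v_j)=-\sum_{j:\,m_j>0}\Lambda(v_j)\,m_j^{-2}\Phi(m_j)+o(1).
\]
The sum on the right is a quadratic form in $\theta$ of the stated type, with bounded coefficients. This gives the Gaussian limit, and (\ref{gram}) follows from (\ref{ui}) and equicontinuity.

We need three facts.
\begin{enumerate}
\item[(F1)] If $|I|\to\infty$ and $|J|/|I|\to\infty$, then $\rho(I,J)\to0$, wherever the intervals lie.
\item[(F2)] Suppose that, after a common translation and division by $g\to\infty$, the $I_l$ converge to intervals of positive finite length. Then $\Gamma$ is the correlation matrix of the increments of fractional Brownian motion of index $H$ over the limiting intervals.
\end{enumerate}
For (F1), let $g=|I|$. For each fixed integer $s\ge1$ we have $\|U^{sg}u_J-u_J\|\le2A_{sg}/A_{|J|}\to0$. By shift invariance, $u_I,U^gu_I,\dots,U^{(m-1)g}u_I$ all have the same limiting correlation $\rho$ with $u_J$ along a subsequence. Their sum has limiting norm $m^H$. Hence $m|\rho|\le m^H$ for every $m$, and $\rho=0$. Fact (F2) follows from (\ref{gram}) and $A_{[gt]}/A_g\to t^H$ by polarization.

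Distant increments of comparable length may still be strongly correlated. The third fact says that this is rare. By (F1), there is $K_0$ such that $|\rho(I,J)|<1/2$ whenever $|I|\ge K_0$ and $|J|\ge K_0|I|$. Let $\mathcal P(g)$ be the set of endpoints of all intervals $J$ with $|J|\ge K_0$ and $|\rho([0,g],J)|\ge1/2$.
\begin{enumerate}
\item[(F3)] There is $C$ such that, for every integer $L\geq1$ and all $g\ge g_0(L)$, each interval of length $Lg$ contains at most $Cg$ points of $\mathcal P(g)$.
\end{enumerate}
For $g\ge K_0$, the intervals $J$ in question have $g/K_0\le|J|\le K_0g$. Choose $K_1$ so that two increments of fractional Brownian motion with lengths in $[1/K_0,K_0]$ have correlation at most $1/100$ in modulus whenever they have endpoints at distance at least $K_1$. Suppose that, for some $L$ and arbitrarily large $g$, an interval of length $Lg$ contains five points of $\mathcal P(g)$ at mutual distances at least $K_1g$. By (F2), every signed sum of the five corresponding vectors $u_J$ has limiting norm at most $\sqrt{5.2}<5/2$. But one such sum has limiting inner product at least $5/2$ with $u_{[0,g]}$, which is impossible. So the points of $\mathcal P(g)$ in such an interval are covered by four intervals of length $2K_1g$. This proves (F3).

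\smallskip\noindent\emph{Step 2: typical tuples.} Let $\bn$ be a $k$-tuple of distinct elements of $\{1,\dots,N\}$. List its entries as $n_1<\dots<n_k$, and put $n_0=0$ and
\[
I_l=[n_{l-1},n_l],\qquad g_l=|I_l|,\qquad q(\bn)=\prod_{l=1}^kA_{g_l}^{-d},\qquad\Pi(\bn)=\prod_{l=1}^kf(S_{n_l}).
\]
Since $Hd=1$, Karamata's theorem shows that $G_N$ is slowly varying and $NA_N^{-d}=o(G_N)$. Hence
\begin{align}\label{mass}
\sum_{\bn}q(\bn)\sim k!\,G_N^k.
\end{align}
Under the normalized weights $q$, the gaps $g_l$ are independent with law $\pi_N(g)=A_g^{-d}/G_N$, $1\le g\le N$, conditioned on the event $\sum g_l\le N$. That event has probability tending to $1$. Also, because $G_N\to\infty$, we have $\sup_x\pi_N([x,\omega x])\to0$ for each fixed $\omega$.

Let $\omega_N\to\infty$ sufficiently slowly, and let $\mathcal T_k=\mathcal T_k(N)$ be the set of tuples with these two properties:
\begin{enumerate}
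\item[(T1)] All gaps exceed $\omega_N$, and $g_i/g_l\notin[1/\omega_N,\omega_N]$ for $i\ne l$.
\item[(T2)] If some $I_l$ with $g_l>g_i$ lies between $n_j$ and $I_i$, then $n_j-n_{i-1}\notin\mathcal P(g_i)$.
\end{enumerate}
We claim that
\begin{align}\label{full}
\sum_{\bn\notin\mathcal T_k}q(\bn)=o(G_N^k).
\end{align}
Property (T1) has probability tending to $1$ by the preceding remarks. For (T2), fix $i,j,l$ and $L$, and condition on all gaps except $g_l$. By (T1) we may assume $g_i\ge g_0(L)$ and $g_l\ge Lg_i$. Now $n_j-n_{i-1}$ is $\pm g_l$ plus a constant. Divide the range of $g_l$ into intervals of length $Lg_i$. On each of them $A_g^{-d}$ varies by a bounded factor. By (F3), the probability of $n_j-n_{i-1}\in\mathcal P(g_i)$ is at most $CG_{2N}/(LG_N)$. Since $L$ is arbitrary, (\ref{full}) follows.

\smallskip\noindent\emph{Step 3: local estimates.} For $m\le N$ not an entry of $\bn$, let $n_j$ be a nearest point to $m$ among $n_0,\dots,n_k$, and let $h=|m-n_j|$. By regular variation,
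\begin{align}\label{add}
q(\bn,m)\asymp q(\bn)A_h^{-d},\qquad\text{so}\qquad\sum_mq(\bn,m)\le Cq(\bn)G_N.
\end{align}
We show that, uniformly in $\bn\in\mathcal T_k$ and in all such $m$,
\begin{align}\label{loc}
\E\Pi(\bn)=(1+o(1))\,q(\bn),\qquad\E\Pi(\bn,m)\le Cq(\bn,m).
\end{align}

Take any sequence of tuples in $\mathcal T_k$ with $N\to\infty$. By (T1) and (F1), the matrix $\Gamma$ for $I_1,\dots,I_k$ is the identity. By (\ref{gram}), the increments $c_{I_l}$ satisfy (\ref{ind}) with $D_l=cA_{g_l}$. With $\theta_{k+1}=0$,
\[
\E\Pi(\bn)=\int\prod_{l=1}^k\hat f(\theta_l-\theta_{l+1})\,\chi(\theta)\,d\theta.
\]
Substitute $\theta_l=y_l/A_{g_l}$. The Gaussian limit and (\ref{tail}) give $\E\Pi(\bn)/q(\bn)\to(p(0)\int f)^k=1$.

Suppose that the second estimate fails along a sequence, so that $\E\Pi(\bn,m)/q(\bn,m)\to\infty$. Since $f$ is bounded, the first estimate and (\ref{add}) force $h\to\infty$. Let $J$ be the interval between $n_j$ and $m$. Pass to a subsequence along which the matrix $\Gamma$ for $I_1,\dots,I_k,J$ exists and every $h/g_i$ converges in $[0,\infty]$. By (T1), at most one $i$ has $h\asymp g_i$. By (F1), the only off-diagonal entry of $\Gamma$ that may be nonzero is $\lim\rho(I_i,J)$ for this $i$.

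If a longer gap lies between $n_j$ and $I_i$, this entry has modulus at most $1/2$, by (T2). Otherwise $n_j$ is within $o(g_i)$ of an endpoint of $I_i$, while $m$ is at distance at least $h$ from both endpoints. By (F2), the entry is then the correlation of two increments of fractional Brownian motion over different intervals, so its modulus is less than $1$.

In all cases $\Gamma$ is nonsingular. Then (\ref{gram}), and (\ref{tail}) with $M=0$, give $\E\Pi(\bn,m)\le Cq(\bn)A_h^{-d}$ along the subsequence. This contradiction proves (\ref{loc}).

\smallskip\noindent\emph{Step 4: the limit law.} Put
\[
Y_N=\frac1{G_N}\sum_{n\le N}f(S_n),\qquad Q_{N,k}=\frac1{G_N^k}\sum_{\bn\in\mathcal T_k}\Pi(\bn),\qquad Q_{N,0}=1.
\]
Then $\E Y_N\le C$ and $0\le Q_{N,k}\le Y_N^k$. By (\ref{mass}), (\ref{full}) and (\ref{loc}), $\E Q_{N,k}\to k!$. Moreover,
\begin{align}\label{rec}
\E\,|Y_NQ_{N,k}-Q_{N,k+1}|\to0,\qquad k\ge0.
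\end{align}
Indeed, the terms of $Y_NQ_{N,k}$ with a repeated index have total expectation $O(1/G_N)$. Among tuples with distinct entries, the symmetric difference of $\mathcal T_k\times\{1,\dots,N\}$ and $\mathcal T_{k+1}$ has $q$-weight $o(G_N^{k+1})$, by (\ref{full}) and (\ref{add}). On both sets $\E\Pi\le Cq$, by (\ref{loc}), or by (\ref{tail}) when $k=0$.

Since $Y_N$ is tight, (\ref{rec}) gives $Q_{N,k}-Y_N^k\to0$ in probability, by induction on $k$. It also gives, for $k\ge1$,
\[
\E[Q_{N,k};\,Q_{N,k}>M^k]\le M^{-1}\E[Y_NQ_{N,k}]\le C/M.
\]
So $\{Q_{N,k}\}_N$ is uniformly integrable. Every subsequential limit law of $Y_N$ therefore has $k$th moment $k!$ for all $k$. These moments determine the standard exponential law. \qed

\section{Proof of Corollary \ref{cor}}

We need the normalizer of \cite{X} in $\R^d$, with finite variance allowed, so we include a short derivation. By (\ref{ui}), $B_N$ is regularly varying with index $1/\alpha$, and $W_{[Nt]}/B_N$ converges to a strictly stable L\'evy process $Z$.

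Write $S_N=\sum_ia_iW_N^{(i)}$, where $W_N^{(i)}=\sum_{n=1}^N\varepsilon_{n-i}$. For $i\le N$ we have $\E|W_N^{(i)}-W_N|\le2B_i$. The terms with $2^mN<i\le2^{m+1}N$ form a combination of at most $2^{m+1}N$ innovations, with weights between $0$ and $C2^{-m}\ell(2^mN)$. Since $\alpha>1$, Karamata's theorem and Potter's bounds give
\[
\E|S_N-\lambda_NW_N|\le2\sum_{i\le N}\frac{\ell(i)}iB_i+C\sum_{m\ge0}2^{-m}\ell(2^mN)B_{2^{m+1}N}\le C\ell(N)B_N.
\]
The sequence $\lambda_N$ is slowly varying and $\ell(N)=o(\lambda_N)$. Hence $A_N\sim\lambda_NB_N$ and $\{S_{[Nt]}/A_N\}\overset{f.d.d.}{\longrightarrow}\{Z_t\}$.

Theorems \ref{thm1} and \ref{thm3} now apply with $H=1/\alpha$. When $d=1$, the local time of $Z$ is the inverse of a stable subordinator of index $1-1/\alpha$ \cite{Bt}, so $L_1$ has a Mittag-Leffler law of that order. \qed

\end{document}
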